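# Worst-Case and Expected Access Bounds for Private Top-$k$ Selection at Every Privacy Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Ohrimenko and Wirth showed that $k$ of $m$ items can be selected under differential privacy with $O(\sqrt{mk})$ sorted and random accesses in expectation, and that this is optimal for $\varepsilon\le1$. We determine the optimal cost up to absolute constants, both in the worst case and in expectation, for every $\varepsilon>0$. For $(\varepsilon,\delta)$-privacy and failure probability $\beta$, with $\delta+\beta\le 1/2$, the worst-case cost is
$$\Theta\Big(\min\Big\{m,\ k+\sqrt{m\big(ke^{-\varepsilon/k}+\ln_+\tfrac1{\varepsilon+\delta+\beta}\big)}\Big\}\Big).$$
It is attained by non-adaptive algorithms with the same error bound as theirs. In particular, for constant $\varepsilon$ or constant $\beta$, $O(\sqrt{mk})$ accesses suffice on every run, even under pure privacy. The $\sqrt{mk}$ barrier persists while $\varepsilon=O(k)$ and falls exponentially afterwards. We also give the optimal trade-off between the two kinds of access.

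## 1. Introduction

In private top-$k$ selection, clients vote on $m$ items, and an algorithm must name $k$ items with nearly the most votes without exposing any one client. The vote counts often sit in a database that offers two operations: read the next item in decreasing order of count (*sorted access*), or look up a named item (*random access*).

Wu, Ohrimenko and Wirth (2023) gave an algorithm with expected access cost $O(\sqrt{mk})$ and expected time $O(\sqrt{mk}\log\log m)$. They proved a matching lower bound on accesses for $\varepsilon\le1$ and $\delta+\beta\le0.05$. Three matters remain open. An unlucky run of their algorithm reads $\Omega(m)$ items. Their lower bound does not cover larger privacy budgets, such as a constant budget per selected item. Finally, both operations are given the same price, and they leave unequal prices to future work. This raises the following question:

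> For given privacy parameters, how many accesses of each kind are needed, on average and on every run?

**Our Contributions.** Throughout, $1\le k\le m$, $\varepsilon>0$, $\delta\ge0$, $\beta>0$ and $\delta+\beta\le1/2$. All hidden constants are absolute, $\ln_+x=\max\{0,\ln x\}$, and $\ln(1/0)=\infty$. Define
$$L=\ln_+\frac1{\varepsilon+\delta+\beta},\qquad \Lambda_{\rm w}=ke^{-\varepsilon/k}+L,\qquad \Lambda_{\rm e}=e^{-\varepsilon/k}\min\Big\{k,\ \frac{k^2}{\varepsilon}+\ln\frac1\delta\Big\}.$$
In terms of the total privacy budget, the error bound of Wu et al. has order
$$\alpha^*=\frac{\min\{k,\sqrt{k(\varepsilon+\ln(2/\delta))}\}}{\varepsilon}\,\ln\frac m\beta .$$

**Theorem 1.1.** *The optimal access cost of $(\varepsilon,\delta)$-private top-$k$ selection with failure probability $\beta$ is*
$$\Theta\big(\min\{m,\ k+\sqrt{m\Lambda_{\rm w}}\}\big)\ \text{ in the worst case},\qquad \Theta\big(k+\sqrt{m\Lambda_{\rm e}}\big)\ \text{ in expectation}.$$
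*The upper bounds hold with error $O(\alpha^*)$. The lower bounds hold even if, for some $n\ge2$, scores lie in $\{0,\dots,n\}$ and error $n-2$ is allowed.*

This strengthens the result of Wu et al. in three ways.

- **A bound on every run.** If any one of $\varepsilon,\delta,\beta$ is at least $e^{-O(k)}$, then $O(\sqrt{mk})$ accesses always suffice, and they can be issued in one batch. For $\varepsilon<5k$ the running time is also $O(\sqrt{mk})$. When all three parameters are much smaller, the term $L$ is unavoidable.
- **Fewer accesses for large budgets.** Under pure privacy the expected cost is $\Theta(k+\sqrt{mk}\,e^{-\varepsilon/(2k)})$. It drops to $O(k)$ once $\varepsilon\ge k\ln(m/k)$.
- **A wider lower bound.** The bound $\Omega(\sqrt{mk})$ holds for all $\varepsilon=O(k)$.

Our bounds count the two kinds of access separately, which also settles the case of unequal prices.

**Corollary 1.2.** *Let $\varepsilon\le k$, and let sorted and random accesses cost $c_{\rm s}>0$ and $c_{\rm r}>0$. The optimal total cost is $\Theta(\min\{c_{\rm s}m,\ c_{\rm r}m,\ \sqrt{c_{\rm s}c_{\rm r}m\Lambda}\})$, where $\Lambda=\Lambda_{\rm w}$ in the worst case and $\Lambda=\Lambda_{\rm e}$ in expectation.*

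**Organization.** Sections 2 and 3 fix the model and recall the peeling mechanism. Section 4 gives the algorithms and Section 5 the lower bounds. Sections 6 and 7 cover related work and open questions. The longer proofs are in the appendices.

## 2. Model Description

We use the model of Wu et al. The input is a histogram $h\in\mathbb N^m$ of scores, and $h_{(j)}$ is its $j$-th largest entry. The output is a set of $k$ items.

**Privacy Guarantee.** Histograms are neighbors, written $h\sim h'$, if $\|h-h'\|_\infty\le1$. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(h)\in\mathcal E]\le e^\varepsilon\Pr[\mathcal A(h')\in\mathcal E]+\delta$ for all $h\sim h'$ and all events $\mathcal E$. We write $\varepsilon$-DP when $\delta=0$. A primed quantity refers to $h'$. Note that $|h_{(j)}-h'_{(j)}|\le1$.

**Utility Guarantee.** An output $O$ is $\alpha$-accurate if $h[i]\ge h_{(k)}-\alpha$ for all $i\in O$. An algorithm has *error $\alpha$* if, on every input, its output is $\alpha$-accurate with probability at least $1-\beta$.

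**Data Access.** The $j$-th sorted access returns the item of rank $j$ and its score. A random access to $i$ returns $h[i]$. Our upper bounds allow any tie-breaking rule, and our lower bounds hold when ties are broken by index.

As in Wu et al., an algorithm returns only items it has seen, so it makes at least $k$ accesses. Any algorithm can comply by making $k$ more random accesses. *Expected cost* is the maximum over inputs of the mean number of accesses. *Worst-case cost* is the maximum over inputs and coins.

## 3. Preliminaries

The peeling exponential mechanism $\mathcal M$ (McSherry and Talwar, 2007; Bhaskar et al., 2010) outputs a sequence $\sigma$ of $k$ distinct items with probability
$$P(\sigma)=\prod_{j=1}^k\frac{e^{\eta h[\sigma_j]}}{\sum_{i\notin B_j}e^{\eta h[i]}},\qquad B_j=\{\sigma_1,\dots,\sigma_{j-1}\}.$$
It is equivalent to one-shot selection with Gumbel noise (Durfee and Rogers, 2019). Each of its $k$ steps is $2\eta$-DP.

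**Fact 3.1** (Dwork and Roth, 2014; Bun and Steinke, 2016). *An adaptive composition of $k$ steps, each $\varepsilon_1$-DP, is $k\varepsilon_1$-DP. For each $\delta_1\in(0,1)$ it is also $(k\varepsilon_1^2/2+\varepsilon_1\sqrt{2k\ln(1/\delta_1)},\ \delta_1)$-DP.*

For the rest of the paper, set
$$\eta=\max\Big\{\frac{\varepsilon}{4k},\ \frac{\varepsilon}{8\sqrt{k(\varepsilon+\ln(2/\delta))}}\Big\},\qquad \lambda=e^{\varepsilon/k}.$$
By Fact 3.1, $\mathcal M$ is $(\varepsilon/2,\delta/2)$-DP. If $\varepsilon\ge k$ or $\delta\le e^{-k}$, then $\eta=\varepsilon/(4k)$.

At every step one of the true top $k$ items is still available. A given item with score below $h_{(k)}-\alpha$ is therefore picked in that step with probability at most $e^{-\eta\alpha}$. By a union bound, $\mathcal M$ is $\alpha_0$-accurate with probability at least $1-\beta/4$, where $\alpha_0=\eta^{-1}\ln(4mk/\beta)=O(\alpha^*)$.

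## 4. Sublinear Access Algorithms

**Theorem 4.1.** *For every integer $s\in[2k,m]$ there are $(\varepsilon,\delta)$-DP algorithms with error $O(\alpha^*)$ that make $s$ sorted accesses and, respectively,*

*(a) $O(k+m\Lambda_{\rm w}/s)$ non-adaptive random accesses on every run;*

*(b) $O(k+m\Lambda_{\rm e}/s)$ random accesses in expectation.*

In this section, $T$ is the set of the first $s$ items in sorted order and $\theta=h_{(s)}$. A *probe* is a random access to an independent uniform item of $[m]$. Probes can be made in advance. Like all other coins, their positions are secret.

### 4.1 A Strawman Approach

For $\varepsilon\le1$, one could stop the algorithm of Wu et al. early. By their tail bound, a cutoff at $O(\sqrt{m(k+\ln(1/\gamma))})$ accesses changes the output by at most $\gamma$ in total variation. This argument gives only approximate privacy. Restoring pure privacy by mixing in a uniform output (Balcer and Vadhan, 2019) needs $\gamma$ of order $\varepsilon\beta/\binom mk$. The cost becomes $O(\sqrt{m(k\ln(em/k)+\ln(1/(\varepsilon\beta)))})$.

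We avoid this loss by controlling the *relative* change in the probability of every output.

### 4.2 Capped Rejection Sampling for $\varepsilon<5k$

Let $w_i=e^{\eta(h[i]-\theta)}$, so that $w_i\ge1$ on $T$ and $w_i\le1$ elsewhere. For a set $B$ of items already picked, let $E_B=\sum_{i\in T\setminus B}(w_i-1)$.

**Algorithm 1** (parameter $r$).

1. Read $T$, make $r$ probes, and set $B=\varnothing$.
2. Repeat the following *trial* until $|B|=k$ or $r$ trials have been made. A picked item is added to $B$.
   - With probability $E_B/(E_B+m)$, pick $i\in T\setminus B$ with probability proportional to $w_i-1$.
   - Otherwise take an unused probe $i$. If $i\notin B$, pick it with probability $\min\{w_i,1\}$.
3. While $|B|<k$, pick $i\in T\setminus B$ with probability proportional to $w_i$ and add it to $B$. Return $B$.

Let $Q(\sigma)$ be the probability that the sequence of picks is $\sigma$. Write $P(\sigma)\phi(\sigma)$ for the probability that all of $\sigma$ is picked in Step 2. In the next three lemmas, assume $sr\ge4mk$ and let $\gamma=2^ke^{-sr/(4m)}$.

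**Lemma 4.2.** *For every $\sigma$, we have $1-\gamma\le\phi(\sigma)\le1$ and $|Q(\sigma)/P(\sigma)-1|\le\gamma$.*

Step 3 ignores the weight outside $T$, which inflates the probability of some outputs. However, the more weight lies outside $T$, the less likely Step 3 is to be needed. The inflation is polynomial in this weight, while the probability decays exponentially.

**Lemma 4.3.** *If $h\sim h'$, then $|\phi(\sigma)-\phi'(\sigma)|\le2k\eta\gamma$ for every $\sigma$.*

**Lemma 4.4.** *With unit-cost real operations and uniform sampling, Algorithm 1 can be implemented in worst-case time $O(s+r)$.*

The three lemmas are proved in Appendix A.1.

*Proof of Theorem 4.1 for $\varepsilon<5k$.* In this range $\Lambda_{\rm e}=\Theta(k)$ and $\Lambda_{\rm w}=\Theta(k+L)$.

For (b), remove the cap on trials and probe on demand. A trial picks each $i\notin B$ with probability $w_i/(E_B+m)$, so the output has law $P$. Each trial succeeds with probability at least $|T\setminus B|/m\ge s/(2m)$. The expected number of probes is thus at most $2mk/s$.

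For (a), take $r=\lceil20m(k+L)/s\rceil$. Then $\gamma\le e^{-k-L}/24$, so $8\gamma\le\max\{\varepsilon,\delta,\beta\}$.

*Case 1: $\varepsilon\ge8\gamma$.* Run Algorithm 1. Lemma 4.2 and the privacy of $\mathcal M$ give
$$Q(\mathcal E)\le\frac{1+\gamma}{1-\gamma}e^{\varepsilon/2}Q'(\mathcal E)+(1+\gamma)\frac\delta2\le e^\varepsilon Q'(\mathcal E)+\delta .$$

*Case 2: $\varepsilon<8\gamma\le\delta$.* Run Algorithm 1. Here $\varepsilon<1$, so
$$Q(\mathcal E)\le e^{\varepsilon/2}(Q'(\mathcal E)+\gamma)+\delta/2+\gamma\le e^\varepsilon Q'(\mathcal E)+\delta.$$
In both cases the output fails to be $\alpha_0$-accurate with probability at most $(1+\gamma)\beta/4$.

*Case 3: $\varepsilon,\delta<8\gamma\le\beta$.* Now $\delta\le e^{-k}$, so $\zeta:=2k\eta=\varepsilon/2$. Abort at the outset with probability $\beta/2$. Otherwise run Algorithm 1, and abort if Step 2 ends with $|B|<k$. On an abort, return $\{1,\dots,k\}$. Reading these items takes $k$ more random accesses. The output fails to be $\alpha_0$-accurate with probability at most $\beta/2+\gamma+\beta/4\le\beta$.

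For privacy, treat an abort as a separate outcome. By Lemmas 4.2 and 4.3,
$$\frac{P(\sigma)\phi(\sigma)}{P'(\sigma)\phi'(\sigma)}\le e^\zeta\Big(1+\frac{\zeta\gamma}{1-\gamma}\Big)\le e^\varepsilon .$$
The abort probability is $\beta/2+(1-\beta/2)f$, where $f=\sum_\sigma P(\sigma)(1-\phi(\sigma))$. Since $P$ and $P'$ are within total variation distance $\zeta$,
$$f-f'=\sum P\,(\phi'-\phi)+\sum(P-P')(1-\phi')\le2\zeta\gamma .$$
The ratio of the abort probabilities is therefore at most $1+4\zeta\gamma/\beta\le e^\varepsilon$. So the algorithm is $\varepsilon$-DP. ∎

### 4.3 Resampling for $\varepsilon\ge5k$

Here $\eta=\varepsilon/(4k)$, so $e^{2\eta}=\sqrt\lambda$. To go below $\sqrt{mk}$, we stop imitating $\mathcal M$ and allow the items of $T$ to be favored. The resulting privacy loss falls on items that can leave $T$ when the input changes. We give all such items the same weight, so that they do not also pay for a change in their own weight. Let
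$$\psi(y)=\operatorname{sign}(y)\max\{|y|-2,0\},\qquad w_i=e^{\eta\psi(h[i]-\theta)} .$$

**Algorithm 2** (parameter $\rho$). Read $T$, set $B=\varnothing$, and perform the following *stage* $k$ times. Then return $B$.

1. Give each $i\in T\setminus B$ a *direct ticket* of weight $w_i$.
2. Make $\rho$ fresh probes. Each probe that lands on an item $i\notin B$ gives it a ticket of weight $(m/\rho)w_i$.
3. Draw a ticket with probability proportional to its weight, and add its item to $B$.

Fix $h\sim h'$, a set $B$ with $|B|<k$, and $i\notin B$. Call a draw on $h$ *exposed* if it is the direct ticket of an item in $T\setminus T'$. Write the probability that a stage picks $i$ as $q_i^\rho=b_i^\rho+x_i^\rho$, where $x_i^\rho$ is the contribution of exposed draws. Let $K=2\sqrt\lambda$ and $M'=\sum_{j\notin T'}w'_j$.

**Lemma 4.5.** *For all integers $\rho,\tau\ge1$,*
$$b_i^\rho\le Kq_i'^{\,\rho},\qquad x_i^\rho\le\Big(K+\frac{2m}{\rho s}\Big)q_i'^{\,\rho},\qquad x_i^\rho\le\Big(2K+\frac{2M'}s+\frac{2m}{\tau s}\Big)q_i'^{\,\tau}.$$
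*If $\psi$ is replaced by the identity, then $q_i^1\le(m+4)\sqrt\lambda\,q_i'^{\,1}$.*

When $\delta>0$, a random choice of $\rho$ can lower the expected cost further.

**Lemma 4.6.** *Suppose that $\kappa=\big\lfloor\frac1{128}\min\{\varepsilon/k,\ k/\ln(1/\delta)\}\big\rfloor\ge1$. There is a data-independent random choice of the number of probes in each stage under which Algorithm 2 is $(\varepsilon,\delta)$-DP and makes $O(k+mk/(\kappa\lambda s))$ probes in expectation.*

Both lemmas are proved in Appendix A.2.

*Proof of Theorem 4.1 for $\varepsilon\ge5k$.* Let $V=\sum_{j\in T\setminus B}w_j$. The tickets of item $i$ have expected total weight at most $2w_i$, and all tickets together weigh at least $V$. Hence $q_i^\rho\le2w_i/V$ for every $\rho$.

The set $T\setminus B$ contains a true top-$k$ item, and $|\psi(y)-y|\le2$. So an item with score below $h_{(k)}-\alpha$ is picked in a given stage with probability at most $2e^{-\eta(\alpha-4)}$. The error is thus at most $\alpha_0+4$, and at most $\alpha_0$ if $\psi$ is the identity.

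If $\lambda\ge(m+4)^2$, take $\psi$ to be the identity and $\rho=1$. By Lemma 4.5, each stage is $(\varepsilon/k)$-DP. This proves (a) and (b) with $k$ probes.

Otherwise $\eta=O(\ln(m/\beta))$, so $\alpha_0+4=O(\alpha^*)$. For (a), take $\rho=\lceil4m/(\lambda s)\rceil$. Since $\lambda\ge e^5>64$, Lemma 4.5 gives
$$q_i^\rho\le\Big(4\sqrt\lambda+\frac{2m}{\rho s}\Big)q_i'^{\,\rho}\le\lambda q_i'^{\,\rho}.\tag{1}$$
The algorithm is therefore $\varepsilon$-DP, and it makes at most $k+4mk/(\lambda s)$ probes.

For (b), if $\kappa=0$ then $\Lambda_{\rm e}\ge k/(128\lambda)$, and the same algorithm suffices. If $\kappa\ge1$ then $k/(\kappa\lambda)\le256\Lambda_{\rm e}$, and Lemma 4.6 applies. ∎

## 5. Lower Bounds

In this section, $\mathcal A$ is $(\varepsilon,\delta)$-DP and has error $n-2$ on $\{0,\dots,n\}^m$, for some $n\ge2$. The budgets $s,r\ge k$ are integers.

We use the three-level histograms of Wu et al. For disjoint sets $T$ and $H$, let $h_{T,H}$ equal $n$ on $T$, $n-1$ on $H$, and $0$ elsewhere. It is a neighbor of both $h_{\varnothing,T\cup H}$ and $h_{H,T}$. If $|T\cup H|\ge k$, an accurate output on any of these three histograms lies in $T\cup H$.

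**Lemma 5.1.** *Let $(T,H)$ be a uniformly random pair of disjoint sets with $|T|=t<N=|T\cup H|\le m$. Run $\mathcal A$ on $h_{T,H}$, and interrupt it if it attempts more than $t$ sorted or more than $R$ random accesses. The number $X$ of items of $H$ that it sees satisfies $\mathbb E\binom Xj\le\binom Rj(N/m)^j$ for all $j\ge1$.*

The proof is in Appendix B.

### 5.1 Expected Cost

**Theorem 5.2.** *Suppose that on every input $\mathcal A$ makes at most $s$ sorted and $r$ random accesses in expectation. Then $sr=\Omega(m\Lambda_{\rm e})$.*

*Proof.* Let $t=16s$ and $R=16r$. By Markov's inequality, a run is interrupted with probability at most $1/8$. For $\nu\in[1,k]$, let $N=\lfloor\nu m/(8R)\rfloor\le m/128$. For two choices of $\nu$ we show that
$$N\le44\lambda t.\tag{2}$$
This gives $\nu m/(8R)\le45\lambda t$, that is, $sr=\Omega(\nu m/\lambda)$.

We may assume $N>t$. Draw $(T,H)$ as in Lemma 5.1 and let $O=\mathcal A(h_{T,H})$. Given $T\cup H$, the output on $h_{\varnothing,T\cup H}$ is independent of $T$. Privacy and a union bound therefore give, for $0\le j<k$,
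$$\Pr[|O\cap T|\ge k-j]\le e^\varepsilon\binom kj(t/N)^{k-j}+\delta.\tag{3}$$

*First choice: $\nu=j+1$, where $j=\lfloor k/(2+\varepsilon/k)\rfloor$.* Lemma 5.1 gives $\mathbb EX\le\nu/8$, so $\Pr[X>j]\le1/8$. An accurate, uninterrupted run with $X\le j$ has $|O\cap T|\ge k-j$. The left side of (3) is thus at least $3/4-\beta$, and $(N/t)^{k-j}\le4\cdot2^ke^\varepsilon$. Since $k-j\ge\max\{1,k/2\}$ and $\varepsilon/(k-j)\le1+\varepsilon/k$, we get $N/t\le16e\lambda$. This proves (2).

*Second choice: $\nu=\min\{k,\ln(1/\delta)\}$, when $\delta\le e^{-3}$.* With probability at least $3/8$, the run on $h_{T,\varnothing}$ is uninterrupted and returns a subset of $T$. Fix $T$ and the coins of such a run. If $H$ avoids its at most $R$ random accesses, the run on $h_{T,H}$ is identical.

Since $N>16k$, we have $R\le\nu m/(8N)\le m/128$. So $H$ avoids these accesses with probability at least
$$\Big(1-\frac R{m-N}\Big)^N\ge e^{-4RN/m}\ge e^{-\nu/2}.$$
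Also $\delta\le\sqrt\delta\,e^{-\nu/2}\le e^{-\nu/2}/4$. Now (3) with $j=0$ gives $e^{-k/2}/8\le e^\varepsilon(t/N)^k$. Hence $N/t\le8\sqrt e\,\lambda$, which proves (2).

The first choice has $\nu\ge\max\{1,\frac13\min\{k,k^2/\varepsilon\}\}$, so it also covers the term $\ln(1/\delta)$ when $\delta>e^{-3}$. The larger available $\nu$ is therefore at least $\lambda\Lambda_{\rm e}/6$. ∎

### 5.2 Worst-Case Cost

In this subsection, $\mathcal A$ makes at most $s$ sorted and $r$ random accesses on every run.

**Lemma 5.3.** *If $s,r\le m/136$, then $L\le5+480\,sr/m$.*

The proof is in Appendix B. Privacy and accuracy force the expected fraction of the output that lies in $T$ to be within $\varepsilon+\delta+\beta$ of $|T|/(|T|+|H|)$. As a function of the density of $H$, this ratio has derivatives that grow factorially. The derivatives of anything computed with $r$ queries grow only exponentially, which limits how close the two can be.

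**Theorem 5.4.** *We have $sr\ge mk/(100\lambda)$. Moreover, either $\max\{s,r\}>m/136$ or $sr=\Omega(m\Lambda_{\rm w})$.*

*Proof.* Let $y=sr/(mk)$. For the first claim we may assume $y\le1/100$, so $s\le m/100$. Apply Lemma 5.1 with $|T|=|H|=s$ and $R=r$. Then $\mathbb EX\le2yk$, so $\Pr[X>8yk]\le1/4$. Let $l=k-\lfloor8yk\rfloor\ge(1-8y)k$.

On $h_{T,H}$, the output has at least $l$ items of $T$ with probability at least $3/4-\beta$. On the neighbor $h_{H,T}$, this event requires seeing $l$ items of $T$. By Lemma 5.1 with the roles exchanged, its probability there is at most
$$\binom rl\Big(\frac{2s}m\Big)^l\le\Big(\frac{2eyk}{l}\Big)^l\le(6y)^{(1-8y)k}\le(12y)^k,$$
where we used $(6y)^{-8y}\le e^{4/(3e)}<2$. Privacy gives $1/4\le e^\varepsilon(12y)^k$, so $y\ge1/(48\lambda)$.

For the second claim, if $L>0$ then $\varepsilon<1$, and the first claim gives $sr/m\ge1/(100e)$. Lemma 5.3 then yields $L=O(sr/m)$. ∎

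### 5.3 Matching the Bounds

*Proof of Theorem 1.1.* Let $\Lambda$ be $\Lambda_{\rm w}$ or $\Lambda_{\rm e}$. Apply Theorem 4.1 with $s=\max\{2k,\lceil\sqrt{m\Lambda}\rceil\}$. If $s>m$, read all items and run $\mathcal M$ instead. Conversely, an algorithm of cost $W$ has $W\ge k$, and Theorems 5.2 and 5.4 apply with $s=r=\lceil W\rceil$. ∎

*Proof of Corollary 1.2.* Here $\Lambda\ge k/e$. A full scan costs $m\min\{c_{\rm s},c_{\rm r}\}$. Let $s_0=\sqrt{m\Lambda c_{\rm r}/c_{\rm s}}$ and $W_0=c_{\rm s}s_0=c_{\rm r}m\Lambda/s_0$. If $2k\le s_0\le m$, Theorem 4.1 with $s=\lceil s_0\rceil$ has cost $O(W_0)$. Otherwise $W_0\ge c_{\rm s}m$ or $W_0\ge c_{\rm r}m/(2e)$, and the scan suffices.

Conversely, given an algorithm of cost $W$, let $s=\max\{k,\lceil W/c_{\rm s}\rceil\}$ and $r=\max\{k,\lceil W/c_{\rm r}\rceil\}$. If $s>k$ then $W\ge c_{\rm s}s/2$, and likewise for $r$. Also $W\ge k\min\{c_{\rm s},c_{\rm r}\}$.

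By Theorems 5.2 and 5.4, there is an absolute $c>0$ such that $\max\{s,r\}\ge cm$ or $sr\ge ecm\Lambda\ge cmk$. In the first case $W=\Omega(m\min\{c_{\rm s},c_{\rm r}\})$. If only the second holds, then $s,r>k$, so $W\ge\frac12\sqrt{c_{\rm s}c_{\rm r}sr}=\Omega(W_0)$. ∎

## 6. Related Work

*Private Top-$k$ Selection.* The closest work is Wu et al. (2023), whose model and hard histograms we use. Their algorithm combines the threshold algorithm of Fagin et al. (2003) with one-shot mechanisms (Durfee and Rogers, 2019; Qiao et al., 2021). Wu and Zhang (2024) speed up the joint exponential mechanism, but their running time is still at least linear in $m$.

*Sublinear Sampling.* Combining the largest scores with uniform samples goes back at least to Mussmann et al. (2017). They draw one softmax sample from the top $s$ scores and $m/s$ others in expectation, which gives Theorem 4.1(b) for $k=1$ and bounded $\varepsilon$. Their fixed-cutoff variant is exact with probability $1-\gamma$ when $sr\ge m\ln(1/\gamma)$. Haris et al. (2026) use this lazy sampling for private data release. The tickets of Algorithm 2 combine the reweighting in the partition-function estimator of Mussmann et al. with sampling-importance-resampling (Rubin, 1988).

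*Truncated Samplers.* Awan and Rao (2023) truncate rejection sampling at the price of a positive $\delta$. Marchis et al. (2026) keep pure privacy for a truncated sampler in community estimation by designing its fallback distribution. The deliberate abort in Section 4.2 is in the spirit of the mixing argument of Balcer and Vadhan (2019), but it has to protect only one outcome.

*Polynomial Method.* Lemma 5.3 starts from the standard representation of a query algorithm by a low-degree polynomial (Nisan and Szegedy, 1994).

## 7. Conclusions and Future Directions

We have determined the worst-case and expected access costs of private top-$k$ selection for all $\varepsilon>0$ and $\delta+\beta\le1/2$. The hard instances let one client affect many scores, so it would be useful to know the cost when each client votes for only a few items. It also remains open here whether Algorithm 2 can be implemented in time linear in its number of accesses.

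## A. Proofs for Section 4

### A.1 Proofs for Section 4.2

*Proof of Lemma 4.2.* Fix $\sigma$ and let $\mu=sr/(4m)\ge k$. For $1\le j\le k$, define
$$M_j=\sum_{i\notin B_j}\min\{w_i,1\},\qquad Z_j=E_{B_j}+M_j,\qquad V_j=E_{B_j}+|T\setminus B_j|.$$
Thus $Z_j$ and $V_j$ are the total weights of $[m]\setminus B_j$ and $T\setminus B_j$. We have $s/2\le|T\setminus B_j|\le M_j\le m$. The numbers $u_j=2M_j/s$ are therefore at least $1$, and they are nonincreasing in $j$. Writing $a_j$ for the success probability of a trial in state $B_j$,
$$a_j=\frac{Z_j}{E_{B_j}+m}\ge\frac{M_j}m=\frac{u_js}{2m},\qquad\frac{Z_j}{V_j}\le u_j.$$

Let $G_j$ be independent geometric variables on $\{1,2,\dots\}$ with parameters $a_j$, and let $S_J=G_1+\dots+G_J$. A successful trial picks $\sigma_j$ with probability $w_{\sigma_j}/Z_j$, independently of the waiting time. Hence $\phi(\sigma)=\Pr[S_k\le r]$. Splitting on the number $J$ of picks made in Step 2,
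$$\frac{Q(\sigma)}{P(\sigma)}=\phi(\sigma)+\sum_{J=0}^{k-1}\Pr[S_J\le r<S_{J+1}]\prod_{j=J+1}^k\mathbf 1[\sigma_j\in T]\frac{Z_j}{V_j}.\tag{4}$$

A sum of $J+1$ independent geometric variables with parameters at least $a$ exceeds $r$ with probability at most
$$\Pr[\mathrm{Bin}(r,a)\le J]\le2^J\,\mathbb E\,2^{-\mathrm{Bin}(r,a)}\le2^Je^{-ra/2}.\tag{5}$$
Taking $a=s/(2m)$ gives $1-\phi(\sigma)\le\gamma$.

For term $J$ of (4), let $u=u_{J+1}$. By monotonicity, (5) applies to $S_{J+1}$ with $a=us/(2m)$, and the product is at most $u^k$. The term is thus at most $2^Ju^ke^{-\mu u}\le2^Je^{-\mu}$, because $u\ge1$ and $\mu\ge k$. So the sum in (4) lies in $[0,\gamma]$. ∎

*Proof of Lemma 4.3.* We can write
$$a_j=\frac{\sum_{i\notin B_j}e^{\eta h[i]}}{\sum_{i\notin B_j}e^{\eta\max\{h[i],\theta\}}+|B_j|e^{\eta\theta}},$$
so $a_j/a_j'\in[e^{-2\eta},e^{2\eta}]$.

For $b\le a$, a geometric variable with parameter $b$ has the law of $G+\xi\tilde G$. Here $G$ and $\tilde G$ are geometric with parameters $a$ and $b$, $\xi$ is Bernoulli$(1-b/a)$, and all three are independent. To see this, discard each success of a Bernoulli$(a)$ sequence with probability $1-b/a$.

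Change the parameters from $a_j$ to $a_j'$ one at a time. Under this coupling, one change affects the event $S_k\le r$ only if $\xi=1$ and a sum of $k+1$ geometric variables exceeds $r$. All their parameters are at least $s/(2m)$. By (5), this has probability at most $(1-e^{-2\eta})\gamma\le2\eta\gamma$. Summing over the $k$ changes proves the lemma. ∎

*Proof of Lemma 4.4.* Place the probes at the first $r$ points of a Poisson process of rate $m$. A probe of item $i$ *rings* for $i$ with probability $\min\{w_i,1\}$. Each $i\in T$ also has one extra ring, at an independent exponential time of rate $w_i-1$. An item *arrives* at its first ring. An *event* is a probe, or an extra ring that is an arrival.

By memorylessness, successive events are distributed as successive trials, with $B$ the set of items that have arrived. The first $r$ events occur no later than the last probe.

Group the rings by item with a radix sort in base $\lceil\sqrt m\rceil=O(s+r)$. Use linear-time selection to find the time of the $r$-th event, and then the earliest $k$ arrivals up to that time. If there are fewer than $k$, draw fresh exponential variables of rates $w_i$ for $i\in T\setminus B$ and select the smallest $k-|B|$. This implements Step 3. Each operation takes time $O(s+r)$. ∎

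### A.2 Proofs for Section 4.3

*Proof of Lemma 4.5.* Let $d=\theta'-\theta\in[-1,1]$. Passing from $h$ to $h'$ changes each $h[j]-\theta$ by an amount in $[-1-d,1-d]$. This interval contains $0$, and $\psi$ is nondecreasing and 1-Lipschitz, so the change in $\psi(h[j]-\theta)$ lies in it too. Hence all ratios $w_j'/w_j$ lie in an interval $[c_-,c_+]$ that contains $1$ and has $c_+/c_-=\sqrt\lambda$.

Let $W_l$ be the total weight of the $l$ heaviest items outside $B$. Then $V=W_l$ and $V'=W'_{l'}$ for some $l,l'\in[s/2,s]$. Since $W_l$ is nondecreasing and $W_l/l$ is nonincreasing,
$$V'\le c_+W_{l'}\le2c_+V\le KV.$$

Use the same probes $I_1,I_2,\dots$ on both inputs, and put
$$X_l=\frac m\rho\sum_{t\le l}w_{I_t}\mathbf 1[I_t\notin B],\qquad U_l=\frac{V+X_l}{w_i}.$$
Pointwise, $U_l'\le(2c_+/c_-)U_l=KU_l$. By symmetry among the probes,
$$q_i^\rho=\mathbb E\frac1{U_{\rho-1}+m/\rho}+\mathbf 1[i\in T]\;\mathbb E\frac1{U_\rho}.\tag{6}$$
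The same formula with $T\cap T'$ in the indicator gives $b_i^\rho$. This proves the first inequality.

We have $x_i^\rho=0$ unless $i\in T\setminus T'$, so assume $i\in T\setminus T'$. Then $0\le h[i]-\theta\le2$ and $-2\le h'[i]-\theta'\le0$. Thus $w_i=w_i'=1$ and $U_\rho\ge V\ge s/2$. It follows that
$$U'_{\rho-1}+\frac m\rho\le\Big(K+\frac{2m}{\rho s}\Big)U_\rho.\tag{7}$$
Since $x_i^\rho=\mathbb E[1/U_\rho]$, this proves the second inequality.

For the third, apply Jensen's inequality to the first term of (6), on $h'$ with $\tau$ probes. The total $w'$-weight outside $B$ is at most $V'+M'$, so $q_i'^{\,\tau}\ge1/(2V'+M'+m/\tau)$. Combine this with $x_i^\rho\le1/V$, $V'\le KV$ and $V\ge s/2$.

If $\psi$ is the identity, the first inequality is unchanged. For $i\in T\setminus T'$ we now have $w_i\le\sqrt\lambda$, so $U_1\ge1/\sqrt\lambda$. Then (7) holds for $\rho=1$ with factor $K+m\sqrt\lambda$. The total factor is $2K+m\sqrt\lambda=(m+4)\sqrt\lambda$. ∎

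*Proof of Lemma 4.6.* Let $\rho=\lceil128m/(\kappa\lambda s)\rceil$ and $D=m/(\kappa\rho s)\le\lambda/128$. If $\kappa D\le\lambda/4$, then (1) holds, and we use $\rho$ probes in every stage. So assume $\kappa D>\lambda/4$. Since $1\le\kappa\le(\ln\lambda)/128$, we have $\lambda\ge e^{128}$, $D\ge\sqrt\lambda$ and $K\le2D$.

*The algorithm.* With probability $1-1/\kappa$, use $\rho$ probes in every stage. Otherwise enter a *mixed mode*, in which each stage uses $\rho$ or $\kappa\rho$ probes according to a fresh fair coin. The expected number of probes is at most $2k\rho$. On $h'$, a mixed-mode stage picks $i$ with probability $\bar q_i=(q_i'^{\,\rho}+q_i'^{\,\kappa\rho})/2$.

*One stage.* Let $z=\min\{\kappa,\max\{1,M'/(Ds)\}\}$, which does not depend on $B$. Call a stage on $h$ *calm* if it uses $\rho$ probes and its draw is not exposed. Lemma 4.5 gives
$$b_i^\rho\le4\sqrt\lambda\,\bar q_i\le\frac{\lambda^{3/4}}8\bar q_i,\qquad\max\{x_i^\rho,q_i^{\kappa\rho}\}\le16zD\,\bar q_i\le\frac{z\lambda}8\bar q_i.\tag{8}$$
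For $x_i^\rho$ we used the second inequality of that lemma if $z=\kappa$, and the third with $\tau=\kappa\rho$ otherwise. For $q_i^{\kappa\rho}$ we added the first two.

Given the mode and the past, the first bound in (8) controls the probability that the stage is calm and picks $i$. The second controls the probability that it is not calm and picks $i$.

*Runs with many calm stages.* Let $J$ be the number of calm stages, and let $J_0=4k\ln z/\ln\lambda$. Let $\bar Q(\sigma)$ be the probability of the sequence $\sigma$ on $h'$ in mixed mode, so that $\bar Q(\sigma)\le\kappa\Pr_{h'}[\sigma]$. Summing over the at most $2^k$ patterns of calm stages,
$$\Pr_h[\sigma,\ J\ge J_0]\le2^k\Big(\frac{z\lambda}8\Big)^k\lambda^{-J_0/4}\,\bar Q(\sigma)=\frac{e^\varepsilon}{4^k}\bar Q(\sigma)\le e^\varepsilon\Pr_{h'}[\sigma],$$
because $\kappa\le k\le4^k$. It remains to show that $\Pr_h[J<J_0]\le\delta$.

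*Runs with few calm stages.* If $z=1$ then $J_0=0$, so let $z>1$. Then $M'\ge zDs\ge2k$. In a stage with $\rho$ probes, put $Y_t=w'_{I_t}\mathbf 1[I_t\notin T'\cup B]\in[0,1]$ and $Y=\sum_{t\le\rho}Y_t$. Using $w_j'\le\sqrt\lambda\,w_j$,
$$\mathbb EY\ge\frac{\rho(M'-k)}m\ge\frac z{2\kappa},\qquad X_\rho\ge\frac{mY}{\rho\sqrt\lambda}\ge sY.$$
The exposed tickets have total weight at most $s$. Given the probes, the draw is therefore exposed with probability at most $s/(s+X_\rho)\le1/(1+Y)$. So it is not exposed with probability at least
$$\mathbb E\frac Y{1+Y}\ge\frac12\mathbb E\min\{Y,1\}\ge\frac12\Big(1-\mathbb E\prod_t(1-Y_t)\Big)\ge\frac{1-e^{-z/(2\kappa)}}2\ge\frac z{8\kappa}.$$

Given any past, each stage is thus calm with probability at least $z/(16\kappa)$. Hence $J$ stochastically dominates $\mathrm{Bin}(k,z/(16\kappa))$. Since $\kappa\le(\ln\lambda)/128$, we have $J_0\le kz/(32\kappa)$, which is half the mean. The Chernoff bound gives $\Pr_h[J<J_0]\le e^{-kz/(128\kappa)}\le\delta$. ∎

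## B. Proofs for Section 5

*Proof of Lemma 5.1.* Condition on $T$ and the coins. The answers to the first $t$ sorted accesses, and to random accesses inside $T$, do not depend on $H$. Ignore these and all repeated queries. Pad the rest to exactly $\min\{R,m-t\}$ distinct queries outside $T$, which can only increase $X$.

At each point, the unseen part of $H$ is uniform among the unqueried items outside $T$. The answers are therefore distributed as draws without replacement from $m-t$ items, of which $N-t$ are marked. Any $j$ specified draws are all marked with probability at most $((N-t)/(m-t))^j\le(N/m)^j$. Summing over the sets of $j$ draws proves the lemma. ∎

*Proof of Lemma 5.3.* Let $T$ be a uniform $s$-subset of $[m]$, and put each other item in $H$ independently with probability $p$. With $g(y)=s/(s+y)$, define
$$F(p)=\frac1k\,\mathbb E\,|\mathcal A(h_{T,H})\cap T|,\qquad G(p)=\mathbb E\,g(\mathrm{Bin}(m-s,p)).$$

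*The two functions are close.* Given $S=T\cup H$, the set $T$ is a uniform $s$-subset of $S$, independent of $\mathcal A(h_{\varnothing,S})$. By accuracy, the expected fraction of that output lying in $T$ is between $(1-\beta)s/|S|$ and $s/|S|$. Outputs on neighboring inputs are within total variation distance $\varepsilon+\delta$. Hence
$$|F(p)-G(p)|\le\varepsilon+\delta+\beta\qquad\text{for all }p\in[0,1].\tag{9}$$

*Their derivatives are far apart.* Fix $T$ and the coins, and pad the run to exactly $r$ distinct queries outside $T$. The output is a function of the $r$ answers, which are independent Bernoulli$(p)$ variables. Averaging gives $F(p)=\mathbb Ef(\mathrm{Bin}(r,p))$ for some $f:\{0,\dots,r\}\to[0,1]$ that does not depend on $p$.

Let $\Delta$ be the forward difference operator. The derivative formula for Bernstein polynomials states that
$$\Big(\frac{\partial}{\partial p}\Big)^d\,\mathbb Ef(\mathrm{Bin}(l,p))=l(l-1)\cdots(l-d+1)\;\mathbb E\,\Delta^df(\mathrm{Bin}(l-d,p))$$
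for $d\le l$, and the derivative vanishes for $d>l$. Take $d=\lceil136sr/m\rceil$, so that $1\le d\le s$. Then
$$|F^{(d)}(p)|\le(2r)^d\le\frac14\Big(\frac{md}{17s}\Big)^d.$$

On the other hand,
$$(-1)^d\Delta^dg(y)=\frac{s\,d!}{(s+y)(s+y+1)\cdots(s+y+d)}$$
is positive, decreasing and convex for $y\ge0$. For $p\le s/m$, the mean of $\mathrm{Bin}(m-s-d,p)$ is at most $s$. Jensen's inequality, with $m-s-d\ge m/2$ and $d!\ge(d/e)^d$, gives
$$|G^{(d)}(p)|\ge\Big(\frac m2\Big)^d\frac{d!}{2(3s)^d}\ge\frac12\Big(\frac{md}{17s}\Big)^d.$$

*Conclusion.* Take the $d$-th forward difference of $G-F$ at $0$, with step $s/(md)$. By the mean value theorem for finite differences, it equals $(s/(md))^d(G-F)^{(d)}(\xi)$ for some $\xi\in[0,s/m]$. Its absolute value is therefore at least $17^{-d}/4$. By (9), it is at most $2^d(\varepsilon+\delta+\beta)$. Hence
$$L\le\ln4+d\ln34\le\ln136+136(\ln34)\frac{sr}m\le5+480\,\frac{sr}m.\qquad∎$$
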